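# Samples Versus Minimizations in Q-Learning with Enhanced Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-learning algorithm of Bertsekas and Yu saves work by minimizing over controls only occasionally. Between minimizations it caps each Q-factor by a stored stopping cost. We show that the cap turns sampling noise into a bias, which limits the possible saving. Let $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. After $T$ samples per state-control pair and $K$ rounds of minimization, the bias is, for large $T$, at least of order $H^2/\sqrt{KT}$ times the mean absolute noise of the problem. This lower bound holds for every finite discounted problem. It assumes an initial underestimate, uniform sampling, policies that use optimal controls with probability bounded away from zero, and predetermined stepsizes and minimization times, common to all states, with no evaluation phase dominated by one step. For synchronous sampling, a unique optimal policy, and polynomially large $T$, we prove an upper bound that matches it in the worst case, up to logarithmic factors. In this setting, about $H^2$ rounds are necessary and sufficient for the minimax error rate, and about $H^4$ for the instance-optimal rate. Adding a small continuation charge to the stopping problem preserves its fixed point and contraction properties, and reduces both numbers to about $H$.

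*Key words:* Markov decision processes; Q-learning; policy iteration; optimal stopping; sample complexity; lower bounds

## 1. Introduction.

We consider a discounted Markovian decision problem (MDP) with states $i=1,\dots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, costs $g(i,u,j)\in[0,1]$, and discount factor $\alpha\in(0,1)$. We write $H=1/(1-\alpha)$, and $N$ for the number of state-control pairs. The optimal costs and Q-factors satisfy $J^*=MQ^*$, where $(MQ)(i)=\min_{u\in U(i)}Q(i,u)$.

Having sampled a transition from $(i,u)$ to $j$, Q-learning moves $Q(i,u)$ toward $g(i,u,j)+\alpha(MQ)(j)$. Bertsekas and Yu [4] proposed the target

$$g(i,u,j)+\alpha\min\{J(j),Q(j,v)\},\tag{1.1}$$

where $v$ is drawn from a policy $\nu$, and $J$ is reset to $MQ$ only from time to time. For fixed $J$ and $\nu$, the method solves an optimal stopping problem. It converges under total asynchrony and from any initial condition, which modified policy iteration (PI) need not do (Williams and Baird [18]). Its advantage over Q-learning is that most iterations involve no minimization over controls.

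The convergence theorem of [4] allows the minimizations to be arbitrarily rare, and gives no rate. The experiments there show iterates that tend to lie below $Q^*$. The authors attribute this to the minimum in Equation (1.1), and suggest as a remedy the interpolation device of Bertsekas and Yu [3].

In this paper we determine how rare the minimizations can be before accuracy is lost. The difficulty is that the two arguments of the minimum in Equation (1.1) are equal at the solution whenever $v$ is optimal. Downward fluctuations of $Q(j,v)$ are therefore passed on, while upward ones are cut off.

A rough calculation shows the size of the effect. With stepsize $\gamma$, noise level $s$, and $m$ samples between minimizations, the fluctuation is about $s\gamma\sqrt m$. It accumulates over $H$ stages. Forgetting the initial error within $T$ samples requires $\gamma\gtrsim H/T$. With $K=T/m$, this suggests a bias of order

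$$H^2s/\sqrt{KT}.$$

We prove that no tuning within the class of Condition 3.1 avoids this bias, and we prove a corresponding upper bound. The table gives the resulting worst-case numbers of minimization rounds, up to logarithmic factors. It refers to synchronous sampling, zero initial Q-factors, the schedules of Condition 3.1(a), a unique optimal policy, and polynomially large $T$.

| Required error | Target (1.1): necessary and sufficient | With a continuation charge: sufficient |
|---|---|---|
| Half the initial error | $H$ | $H$ |
| $H^{3/2}/\sqrt T$ | $H^2$ | $H$ |
| $V/\sqrt T$ | $H^4$ | $H$ |

Here $H^{3/2}/\sqrt T$ is the minimax rate (Azar et al. [1]). The quantity $V$, defined in §2.2, gives the best rate for an individual problem (Khamaru et al. [6], X. Li et al. [9]). These results explain our choice of benchmarks, but our proofs do not use them.

Bias caused by minimizing noisy estimates has been known since Thrun and Schwartz [13]. G. Li et al. [8] used tied optimal controls to show that Q-learning with standard stepsizes can need order $H^4/\epsilon^2$ samples per pair for accuracy $\epsilon$. Zhang et al. [20] and Zhang and Xie [19] studied the steady state of stochastic approximation with a nonsmooth mean mapping. In our case the tie is created by the algorithm, so it is present even when there is only one control.

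Methods that use the frozen target $g+\alpha J(j)$ have no such tie; see Kearns and Singh [5], Lee and He [7], and Weissmann et al. [17]. A tradeoff in a similar spirit, between samples and communication rounds, was proved for federated Q-learning by Salgia and Chi [11]. We know of no earlier finite-sample bounds for the target (1.1).

In §2 we define the algorithm and the continuation charge. In §3 we prove the lower bound. In §4 we prove the upper bound and compute the leading term of the bias for a small constant stepsize. In §5 we give two examples on which the bounds meet.

## 2. The algorithm and its noise.

The norm $\|\cdot\|$ is the sup-norm. Inequalities, absolute values, squares, and square roots of vectors are taken componentwise. We denote by $C$ a positive absolute constant that may change from line to line.

### 2.1. Enhanced policy iteration with a toll.

Iterations $0,\dots,T-1$ are divided into $K$ consecutive *phases*, and $\tau(k)$ denotes the first iteration of the phase containing $k$. We fix a scalar $c\ge0$, called the *toll*, and a deterministic $Q_0$ with components in $[0,H]$.

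**Iteration $k$:**

(1) Let $J_k=MQ_{\tau(k)}$. Choose a randomized policy $\nu_k$, which may depend on the past.

(2) Select a set of state-control pairs, independently of the past, so that each pair is selected with probability $f\in(0,1]$.

(3) Independently for each selected pair $(i,u)$, draw $j$ according to $p_{ij}(u)$ and $v$ according to $\nu_k(v\mid j)$. With stepsize $\gamma_k\in[0,1]$, set

$$Q_{k+1}(i,u)=(1-\gamma_k)Q_k(i,u)+\gamma_k\big(g(i,u,j)+\alpha\min\{J_k(j),Q_k(j,v)+c\}\big).\tag{2.1}$$

Leave the other components unchanged.

The iterates stay in $[0,H]$, and each phase needs one round of minimization. The case $f=1$ is synchronous sampling, and $f=1/N$ includes updating one uniformly chosen pair.

For $c=0$, this is an instance of Algorithm II of [4]. If every phase has length one, it is the Q-learning algorithm of Watkins [16]. An *averaged estimate* $\hat J$ is any convex combination of $MQ_0,\dots,MQ_T$ with deterministic weights.

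The toll is a charge for continuing in the stopping problem. The associated mapping is

$$(F^c_{J,\nu}Q)(i,u)=\sum_jp_{ij}(u)\Big(g(i,u,j)+\alpha\sum_v\nu(v\mid j)\min\{J(j),Q(j,v)+c\}\Big).$$

**Lemma 2.1.** *For all $c\ge0$ and $\nu$, we have $F^c_{J^*,\nu}Q^*=Q^*$ and*

$$\|F^c_{J,\nu}Q-F^c_{J',\nu}Q'\|\le\alpha\max\{\|J-J'\|,\|Q-Q'\|\}.$$

*If $\mu$ is a deterministic policy with Q-factors $Q_\mu$, then for every $J$ the fixed point of $F^c_{J,\mu}$ is at most $Q_\mu+\alpha Hc$.*

**Proof.** The first two claims hold because $Q^*(j,v)+c\ge J^*(j)$ and minimization is nonexpansive. For the third, bound the minimum by its second argument. This gives $F^c_{J,\mu}(Q_\mu+\alpha Hc)\le Q_\mu+\alpha Hc$, and the claim follows by monotonicity. □

The first two properties are those on which the convergence proofs in [4] rest. The third shows that a small toll keeps the PI character of the method: a single exact evaluation can remove an arbitrarily large overestimate.

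### 2.2. Measures of noise.

Fix an optimal policy $\mu^*$. Let $P$ be its transition matrix, let $\pi$ be any stationary distribution of $P$, written as a row vector, and let $R=(I-\alpha P)^{-1}$. Abbreviate $g(i,\mu^*(i),j)$ to $g(i,j)$.

For $j$ drawn from row $i$ of $P$, the variable

$$\xi(i)=g(i,j)+\alpha J^*(j)-J^*(i)$$

has mean zero and is bounded by $H$. Put $s(i)=E|\xi(i)|$ and $\sigma^2(i)=E\xi(i)^2$, and define

$$\bar s=\pi s,\qquad \hat\sigma^2=\frac{\|R\sigma^2\|}{H},\qquad V^2=\max_i\sum_jR_{ij}^2\,\sigma^2(j).$$

**Lemma 2.2.** *We have $\bar s\le\hat\sigma\le V\le H\hat\sigma$ and $\hat\sigma^2\le2H$.*

**Proof.** First, $\bar s^2\le\pi\sigma^2=\pi R\sigma^2/H\le\hat\sigma^2$. The matrix $R$ is nonnegative with row sums $H$, and $R_{ii}\ge1$. Hence $\hat\sigma^2\le\|\sigma^2\|\le V^2\le H\|R\sigma^2\|$.

Finally, expanding the square gives $\sigma^2\le2H-(I-\alpha P)(J^*)^2$. Multiplying by $R$ yields $R\sigma^2\le2H^2$. □

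## 3. A lower bound for every MDP.

In this section $c=0$, and we impose the following condition.

**Condition 3.1.**

(a) *The phases and stepsizes are deterministic. In each phase, no stepsize exceeds two thirds of the sum of the stepsizes of that phase.*

(b) *For some $p>0$, we have $\nu_k(\mu^*(j)\mid j)\ge p$ for all $j$ and $k$.*

(c) *We have $Q_0(i,\mu^*(i))\le J^*(i)$ for all $i$.*

Part (a) holds if every phase has at least two iterations and successive stepsizes differ by a factor of at most two. Some such requirement is needed for a bound on the bias, because with one nonzero step per phase the algorithm is Q-learning with $K$ iterations.

Part (b) holds under any exploration probability bounded away from zero. It holds with $p=1$ if the optimal policy is supplied to the algorithm, or if there is only one control. Part (c) holds for $Q_0=0$. We denote the mean initial error by

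$$\delta=\sum_i\pi(i)\big(J^*(i)-Q_0(i,\mu^*(i))\big).$$

**Proposition 3.1.** *Let $H\ge8$ and $c=0$, and assume Condition 3.1. Then every averaged estimate satisfies*

$$\pi(J^*-E\hat J)\ \ge\ \frac1{20000}\min\Big\{\delta,\ \bar s,\ \frac{p\,H^2\,\bar s}{\sqrt{K(K+fT)}}\Big\},\tag{3.1}$$

*and also $\pi(J^*-E\hat J)\ge\delta(1-4/H)^K$.*

*If $\nu_k=\mu^*$ for all $k$, both bounds remain valid when the minimum in Equation (2.1) is replaced by the interpolated value*

$$(1-\theta_k)\min\{J_k(j),Q_k(j,v)\}+\theta_kQ_k(j,v),\qquad 0\le\theta_k\le\tfrac12.$$

The bound has a sign, and it holds on each problem separately. In particular, it applies to schedules tuned with full knowledge of the MDP. We prove it through a comparison process and two lemmas.

### 3.1. A comparison process.

By Condition 3.1(b), we can generate each control $v$ together with an independent Bernoulli variable $\chi$ of mean $p$, in such a way that $\chi=1$ implies $v=\mu^*(j)$. Let

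$$h(x)=\min\{x,x/2\}=\tfrac34x-\tfrac14|x|.$$

Let $I_k(i)$ indicate that $(i,\mu^*(i))$ is selected at iteration $k$. Let $j$ and $\chi$ be the variables drawn for this pair; we may draw them even when it is not selected. Starting from $X_0(i)=Q_0(i,\mu^*(i))$, define $D_k=X_k-X_{\tau(k)}$ and

$$X_{k+1}(i)=X_k(i)+\gamma_kI_k(i)\big[g(i,j)+\alpha X_{\tau(k)}(j)+\alpha\chi h(D_k(j))-X_k(i)\big].\tag{3.2}$$

The minimum in Equation (2.1), or its interpolated version, is at most

$$J_k(j)+\chi h\big(Q_k(j,\mu^*(j))-J_k(j)\big).$$

This expression is nondecreasing in both $J_k(j)$ and $Q_k(j,\mu^*(j))$. Induction therefore gives

$$(MQ_k)(i)\le Q_k(i,\mu^*(i))\le X_k(i).\tag{3.3}$$

Put $y_k=J^*-EX_k$, $d_k=E|D_k|$, $a_k=f\gamma_k$, and $\lambda=3p/4$. Taking expectations in Equation (3.2), we obtain

$$y_{k+1}=(1-a_k)y_k+a_k\alpha P\big[(1-\lambda)y_{\tau(k)}+\lambda y_k+\tfrac p4d_k\big].\tag{3.4}$$

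By Condition 3.1(c), it follows that $y_k\ge0$ for all $k$. We write $Y_k=\pi y_k$ and $e_k=\pi d_k$.

### 3.2. The progress of one phase.

Consider a phase of length $m$, and number its iterations $0,\dots,m-1$ for the moment. For $0\le l<k\le m$, put

$$w_{lk}=a_l\prod_{l<t<k}(1-a_t),\qquad \Gamma_k=\sum_{l<k}w_{lk}=1-\prod_{l<k}(1-a_l),$$

with $\Gamma_0=0$. The first lemma shows that the iterates must move away from the stored stopping costs.

**Lemma 3.1.** *If $Y_0\le\bar s/4$, then for $0\le k<m$,*

$$e_k+\alpha p\sum_{l<k}w_{lk}e_l\ \ge\ \frac{\bar s\,\Gamma_k}{6\sqrt{1+fm}}.$$

**Proof.** We may assume $\Gamma_k>0$. Fix $i$, and let

$$\omega_l=\gamma_lI_l(i)\prod_{l<t<k}(1-\gamma_tI_t(i)),$$

so that $E\omega_l=w_{lk}$. Unrolling Equation (3.2) gives

$$D_k(i)=S+\alpha\sum_{l<k}\omega_l\chi_lh(D_l(j_l)),\qquad S=\sum_{l<k}\omega_l\big(\eta_l-X_0(i)\big),$$

where $\eta_l=g(i,j_l)+\alpha X_0(j_l)$. The variables $\omega_l$, $\chi_l$, $j_l$, and $D_l$ are independent, and $|h(x)|\le|x|$. Hence

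$$d_k(i)+\alpha p\sum_{l<k}w_{lk}(Pd_l)(i)\ge E|S|.\tag{3.5}$$

For a vector $J$, let $s_i(J)$ be the mean absolute deviation of $g(i,j)+\alpha J(j)$ from its mean. Condition on $X_0$ and the selections, so that the $\eta_l$ are independent and identically distributed. Let $\eta'_l$ be independent copies. Symmetrization, the Khintchine inequality with constant $1/\sqrt2$ (Szarek [12]), and Jensen's inequality give, conditionally,

$$E|S|\ge\frac12E\Big|\sum_l\omega_l(\eta_l-\eta_l')\Big|\ge\frac1{2\sqrt2}E\Big(\sum_l\omega_l^2(\eta_l-\eta_l')^2\Big)^{1/2}\ge\frac{\|\omega\|_2\,s_i(X_0)}{2\sqrt2}.$$

The two random factors on the right are independent, and we bound their means separately.

Since $s_i$ is convex and $y_0\ge0$,

$$Es_i(X_0)\ge s_i(J^*-y_0)\ge s(i)-2(Py_0)(i).$$

For the other factor, let $\Omega=\sum_l\omega_l$ and $n_i=\sum_{l<k}I_l(i)$. Then $\|\omega\|_2\ge\Omega/\sqrt{n_i}$ whenever $\Omega>0$. For $t\ne l$ we have $E[\omega_lI_t(i)]\le fE\omega_l$, so

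$$E[\Omega n_i]\le(1+fm)\Gamma_k.$$

Jensen's inequality under the measure with density $\Omega/\Gamma_k$ now gives $E\|\omega\|_2\ge\Gamma_k/\sqrt{1+fm}$.

Insert these bounds in Equation (3.5) and average with respect to $\pi$. Since $\pi P=\pi$, $\bar s-2Y_0\ge\bar s/2$, and $4\sqrt2<6$, the result follows. □

The second lemma weighs the contraction gained in a phase against the bias incurred. The first is linear in $\Gamma_m$, and the second is quadratic.

**Lemma 3.2.** *We have $Y_k\ge(1-4/H)Y_0$ for $0\le k\le m$. If $0<Y_0\le\bar s/4$, then*

$$\frac1{Y_m}\le\frac1{Y_0}+\frac{4800\sqrt{1+fm}}{p\,H^2\,\bar s}.$$

**Proof.** Let $\rho=1-\alpha\lambda\in[1/4,1]$. Multiplying Equation (3.4) by $\pi$ gives

$$Y_{k+1}-Y_0=(1-\rho a_k)(Y_k-Y_0)+a_k\big(\tfrac{\alpha p}4e_k-Y_0/H\big).$$

Put $\tilde w_l=a_l\prod_{l<t<m}(1-\rho a_t)$. Then

$$\sum_l\tilde w_l=\frac{1-\prod_l(1-\rho a_l)}{\rho}\le4\Gamma_m,$$

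and hence

$$Y_m-Y_0\ge\frac{\alpha p}4\sum_l\tilde w_le_l-\frac{4\Gamma_mY_0}H.\tag{3.6}$$

The same argument applies to any initial part of the phase, which proves the first claim.

To estimate the sum in Equation (3.6), mark each iteration $l$ independently with probability $a_l$. Then $w_{lm}$ is the probability that $l$ is the last mark, and $\sum_{l<k<m}w_{lk}w_{km}$ is the probability that it is the last but one. Writing $1-\rho a_t=(1-a_t)+\alpha\lambda a_t$ and expanding the product, we obtain

$$\tilde w_l\ge w_{lm}+\tfrac34\alpha p\sum_{l<k<m}w_{lk}w_{km}.$$

Therefore, by Lemma 3.1,

$$\sum_l\tilde w_le_l\ge\frac34\sum_kw_{km}\Big(e_k+\alpha p\sum_{l<k}w_{lk}e_l\Big)\ge\frac{\bar s}{8\sqrt{1+fm}}\sum_kw_{km}\Gamma_k.$$

The last sum is the probability of at least two marks. Let $a=\sum_la_l$. By Condition 3.1(a), the phase can be split into two sets, each with total weight at least $a/3$. Indeed, if some term is at least $a/3$, take it alone; otherwise collect terms until their sum first reaches $a/3$. The probability of two marks is thus at least

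$$(1-e^{-a/3})^2\ge\min\{1,a\}^2/16\ge\Gamma_m^2/16.$$

Using $\alpha\ge7/8$ in Equation (3.6), and minimizing over $\Gamma_m$, we find

$$Y_m-Y_0\ge\frac{p\,\bar s\,\Gamma_m^2}{600\sqrt{1+fm}}-\frac{4\Gamma_mY_0}H\ge-\frac{2400\,Y_0^2\sqrt{1+fm}}{p\,H^2\,\bar s}.$$

Since $Y_m\ge Y_0/2$, the second claim follows. □

**Proof of Proposition 3.1.** We return to the original numbering, in which $Y_0=\delta$. By Equation (3.3), it suffices to bound every $Y_k$ from below. The bound $\delta(1-4/H)^K$ follows from the first claim of Lemma 3.2.

For Equation (3.1), we may assume $\delta,\bar s>0$. A phase that starts with $Y>\bar s/4$ ends with $Y>\bar s/8$. Every other phase obeys the second claim of Lemma 3.2. If the phase lengths are $m_1,\dots,m_K$, then at every phase boundary

$$\frac1Y\le\max\Big\{\frac1\delta,\frac8{\bar s}\Big\}+\frac{4800}{p\,H^2\,\bar s}\sum_{\ell=1}^K\sqrt{1+fm_\ell}.$$

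By the Cauchy–Schwarz inequality, the sum is at most $\sqrt{K(K+fT)}$. Within a phase, $Y$ falls by a factor of at most two. This proves Equation (3.1). □

## 4. Error bounds and the effect of the toll.

In this section $f=1$, the stepsize is a constant $\gamma$, and all phases have length $m$. We assume that the optimal policy is unique, with gap

$$\Delta=\min_{i,\ u\ne\mu^*(i)}\big(Q^*(i,u)-J^*(i)\big)>0.$$

If every state has one control, we set $\Delta=\infty$. The policies $\nu_k$ and the initial vector $Q_0\in[0,H]^N$ are arbitrary. We average the iterates, as in Polyak and Juditsky [10].

**Proposition 4.1.** *Let $T=Km$ with $K$ divisible by 4, and put $\Lambda=\log(8NT^2)$. Assume*

$$K\ge24H\Lambda,\qquad T\ge400\Lambda^2H^5/\Delta^2.$$

*Let $\gamma=12H\Lambda/T$ and $\hat J=(2/K)\sum_{\ell=K/2+1}^KMQ_{\ell m}$. Then for every $c\ge0$,*

$$E\|\hat J-J^*\|\le C\Big(\frac{\sqrt\Lambda\,V}{\sqrt T}+\frac{\Lambda^2H^2\hat\sigma}{\sqrt{KT}}+\frac{\Lambda^2H^4}T\Big).\tag{4.1}$$

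*There is an absolute constant $C_0$ such that the middle term can be omitted if $c\ge C_0\Lambda^2H^2/\sqrt{KT}$.*

Up to logarithms, the middle term matches the last term of Equation (3.1) whenever $\bar s$ and $\hat\sigma$ are comparable and $p$ is bounded away from zero.

### 4.1. Comparison with a linear recursion.

We subtract a noise-driven linear process and bound the remainder deterministically, a method used by Tsitsiklis [14] and Wainwright [15]. Let $q=1-\gamma/(3H)$.

**Lemma 4.1.** *Let $\gamma m\le1/2$, let $k_0$ begin a phase, and let $b\ge0$ be a vector. Suppose that for $k_0\le k<T$,*

$$|r_{k+1}|\le(1-\gamma)|r_k|+\gamma\alpha P\big(\max\{|r_k|,|r_{\tau(k)}|\}+b\big).$$

*Then $|r_k|\le\|r_{k_0}\|q^{k-k_0}+\alpha RPb$ for $k_0\le k\le T$. The same holds for scalars, with $P=1$ and $R=H$.*

**Proof.** The vector $u=\alpha RPb$ satisfies $u=\alpha P(u+b)$. Also $q^m\ge1-1/(3H)$, so $\alpha q^{-m}\le1-1/(3H)$ and hence $1-\gamma+\gamma\alpha q^{-m}\le q$. The claim follows by induction. □

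Define

$$W_k(j)=\sum_v\nu_k(v\mid j)\min\{J_k(j),Q_k(j,v)+c\}.$$

Each minimum in this sum differs from $J^*(j)$ by at most

$$\epsilon_k=\max\{\|Q_k-Q^*\|,\|Q_{\tau(k)}-Q^*\|\}.$$

**Lemma 4.2.** *Let $\gamma m\le1/2$. For any $T\geq 1$ and $\Lambda>0$, with probability at least $1-2NTe^{-\Lambda}$,*

$$\|Q_k-Q^*\|\le Hq^k+H^2\sqrt{2\gamma\Lambda},\qquad\forall\,k\le T.$$

**Proof.** Let $n_k$ be the vector of sampled targets minus their conditional means, so that $\|n_k\|\le H$. Define $Z_0=0$ and $Z_{k+1}=(1-\gamma)Z_k+\gamma n_k$.

The squared coefficients of the $n_l$ in $Z_k$ sum to at most $\gamma$. By Azuma's inequality, $\|Z_k\|\le z:=H\sqrt{2\gamma\Lambda}$ for all $k\le T$, with the stated probability. On this event, $r_k=\|Q_k-Q^*-Z_k\|$ satisfies the scalar hypothesis of Lemma 4.1 with $b=z$. Since $\alpha H+1=H$, the result follows. □

**Proof of Proposition 4.1.** The assumptions give $\gamma m\le1/2$ and $q^{T/4}\le e^{-\Lambda}\le1/T$. We use four concentration events, each of which fails with probability at most $2NTe^{-\Lambda}$. Their failures contribute at most $H/T$ to the expected error, so we work on their intersection.

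*Step 1: Reduction to the optimal controls.* By Lemma 4.2, for $k\ge k_0:=T/4$,

$$\|Q_k-Q^*\|\le\epsilon:=10\Lambda H^{5/2}/\sqrt T\le\Delta/2.$$

Put $x_k(i)=Q_k(i,\mu^*(i))-J^*(i)$. For $k\ge k_0$ we then have $MQ_k-J^*=x_k$. Moreover, each component of $W_k-J^*$ is a convex combination of the corresponding components of

$$x_{\tau(k)}\quad\text{and}\quad\min\{x_{\tau(k)},x_k+c\}.\tag{4.2}$$

The recursion for $x_k$ is

$$x_{k+1}=(1-\gamma)x_k+\gamma\big(\alpha P(W_k-J^*)+\xi_k+\zeta_k\big).\tag{4.3}$$

Here the $\xi_k(i)$ are independent copies of $\xi(i)$, and $\zeta_k$ is a martingale difference with $\|\zeta_k\|\le2\epsilon_k$.

Starting from $L_{k_0}=Z'_{k_0}=0$, define

$$L_{k+1}=(1-\gamma)L_k+\gamma(\alpha PL_{\tau(k)}+\xi_k),\qquad Z'_{k+1}=(1-\gamma)Z'_k+\gamma\zeta_k\mathbf 1\{\epsilon_k\le\epsilon\}.$$

Azuma's inequality gives $\|Z'_k\|\le z':=2\epsilon\sqrt{2\gamma\Lambda}\le C\Lambda^2H^3/T$.

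Let $d=\max_{k_0\le k<T}|L_k-L_{\tau(k)}|$. By Equation (4.2), the vectors $r_k=x_k-L_k-Z'_k$ satisfy Lemma 4.1 with $b=z'+(d-c)^+$. Hence, for $k\ge T/2$,

$$\|x_k-L_k\|\le C\Lambda^2H^4/T+\|R(d-c)^+\|.\tag{4.4}$$

*Step 2: The average of $L$.* Let $\Gamma=1-(1-\gamma)^m$, so that $\gamma m/2\le\Gamma\le1/2$. Let $G=(1-\Gamma)I+\Gamma\alpha P$. Then

$$L_{(\ell+1)m}=GL_{\ell m}+\sum_{l<m}\gamma(1-\gamma)^{m-1-l}\xi_{\ell m+l},\qquad\sum_{t\ge0}G^t=R/\Gamma.\tag{4.5}$$

Since $G$ is nonnegative, the coefficient of any $\xi_k(j)$ in component $i$ of $(2/K)\sum_{\ell>K/2}L_{\ell m}$ lies between $0$ and

$$\frac{2\gamma R_{ij}}{K\Gamma}\le\frac{4R_{ij}}T.$$

By Bernstein's inequality, this average has norm at most $C\big(V\sqrt{\Lambda/T}+H^2\Lambda/T\big)$.

*Step 3: The increments of $L$.* For $k=\ell m+l$ with $l<m$,

$$L_k-L_{\ell m}=-\big(1-(1-\gamma)^l\big)(I-\alpha P)L_{\ell m}+\sum_{l'<l}\gamma(1-\gamma)^{l-1-l'}\xi_{\ell m+l'}.\tag{4.6}$$

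Let $B_t$ be the binomial probability mass function with parameters $t$ and $\Gamma$, and put $\beta_t(a)=B_t(a)-B_t(a-1)$. Then

$$(I-\alpha P)G^t=\sum_{a\ge0}\beta_t(a)(\alpha P)^a,\qquad\|\beta_t\|_1=2\max_aB_t(a)\le\frac C{\sqrt{1+t\Gamma}}.$$

The equality for $\|\beta_t\|_1$ holds by unimodality. This binomial estimate is familiar from the theory of averaged mappings (see Baillon and Bruck [2]). Since the entries of $(\alpha P)^a$ lie in $[0,1]$,

$$\big[(I-\alpha P)G^t\big]_{ij}^2\le\|\beta_t\|_1\sum_a|\beta_t(a)|\,[(\alpha P)^a]_{ij}.$$

By Equations (4.5) and (4.6), the variances of the components of $L_k-L_{\tau(k)}$ are bounded by the vector

$$\psi=\gamma^2m\Big(\sigma^2+\sum_a\kappa_a(\alpha P)^a\sigma^2\Big),\qquad\kappa_a=\Gamma^2\sum_{t<K}\|\beta_t\|_1|\beta_t(a)|.$$

We have $\sum_a\kappa_a=\Gamma^2\sum_{t<K}\|\beta_t\|_1^2\le C\Lambda$. Since $R$ commutes with $P$, it follows that

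$$\|R\psi\|\le C\Lambda\gamma^2mH\hat\sigma^2,\qquad\|\psi\|\le C\Lambda\gamma^2mH^2.$$

Each individual noise variable has a coefficient of magnitude at most $\gamma$ in Equation (4.6). Bernstein's inequality therefore gives $d\le C(\sqrt{\Lambda\psi}+\Lambda\gamma H)$. Using $R\sqrt\psi\le\sqrt{HR\psi}$ and $\gamma\sqrt m=12H\Lambda/\sqrt{KT}$, we obtain

$$\|Rd\|\le C\Big(\frac{\Lambda^2H^2\hat\sigma}{\sqrt{KT}}+\frac{\Lambda^2H^3}T\Big),\qquad\|d\|\le\frac{C_0\Lambda^2H^2}{\sqrt{KT}}.$$

The first bound, Equation (4.4), and Step 2 prove Equation (4.1). The second shows that $(d-c)^+=0$ for the stated tolls. □

### 4.2. The bias for a small constant stepsize.

For a constant stepsize we can identify the leading term of the bias. The next result covers purely greedy policies and initial overestimates, which Condition 3.1 need not allow. Define

$$\phi_m(j)=\frac1{2m}\sum_{l=0}^{m-1}E|S_l(j)|,$$

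where $S_l(j)$ is a sum of $l$ independent copies of $\xi(j)$.

**Proposition 4.2.** *Fix $m$ and an MDP with a unique optimal policy. Run the algorithm indefinitely with $f=1$, $c=0$, constant stepsize $\gamma$, and any $Q_0\in[0,H]^N$. Let $\nu_k$ be greedy for $Q_{\tau(k)}$. Then, as $\gamma\to0$,*

$$\limsup_{k\to\infty}\big\|EJ_k-J^*+\gamma\,\alpha RP\phi_m\big\|=O(\gamma^{4/3}).$$

**Proof.** Consider a sufficiently late phase, beginning at $\tau$. Apply Lemma 4.2 with $\Lambda=4\log(1/\gamma)$, restarting at a phase boundary about $\gamma^{-2}$ iterations earlier. Outside an event of probability $O(\gamma^2)$, all errors in the phase are $O(\gamma^{1/3})$.

For small $\gamma$, the greedy policy is then $\mu^*$, and Equation (4.3) gives

$$x_{\tau+l}-x_\tau=\gamma(\xi_\tau+\dots+\xi_{\tau+l-1})+O(\gamma^{4/3}),\qquad W_{\tau+l}-J^*=\min\{x_\tau,x_{\tau+l}\}.$$

The iterates are bounded and $ES_l=0$. Hence

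$$E(W_{\tau+l}-J^*)=Ex_\tau-\tfrac\gamma2E|S_l|+O(\gamma^{4/3}).$$

Take expectations in Equation (4.3), and use $\gamma(1-\gamma)^{m-1-l}=\Gamma/m+O(\gamma^2)$. This yields

$$Ex_{\tau+m}=G\,Ex_\tau-\Gamma\big(\gamma\alpha P\phi_m+O(\gamma^{4/3})\big).$$

Since $\Gamma\sum_tG^t=R$ and $EJ_\tau-J^*=Ex_\tau+O(\gamma^2)$, the result follows. □

For Q-learning, $m=1$ and $\phi_1=0$. As $m\to\infty$, the central limit theorem gives $\phi_m/\sqrt m\to\frac13\sqrt{2/\pi}\,\sigma$, where $\pi$ denotes the usual constant.

## 5. Examples and the number of minimizations.

Both examples below have one control per state and a uniform stationary distribution. Condition 3.1(b) therefore holds with $p=1$, whatever rule is used to choose $\nu_k$. We take $H\ge8$ and $Q_0=0$, which gives $\delta=H/2$.

### 5.1. A slowly mixing example.

Place $n=4\lceil\sqrt H\rceil$ states at equal angles $\omega$ around a circle. From state $i$, move to either neighbor with probability $1/2$, at cost $(1+\cos i\omega)/2$. Then

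$$J^*(i)=\frac H2+\frac{\cos i\omega}{2(1-\alpha\cos\omega)},\qquad s(i)=\frac{\alpha\,|\sin i\omega|\,\sin\omega}{2(1-\alpha\cos\omega)}.$$

We have $1-\alpha\cos\omega\le1/H+\omega^2/2\le3/H$ and $\sin\omega\ge4/n\ge1/(2\sqrt H)$. The average of $|\sin i\omega|$ is at least $1/2$. Thus

$$\bar s\ge\sqrt H/30.$$

By Lemma 2.2, this is the largest possible order of $\bar s$.

### 5.2. A rapidly mixing example.

Take $n=2\lceil H^2\rceil$ and $p_{ij}=1/n$. The cost is $1$ if the successor state is odd, and $0$ otherwise. Then $J^*=H/2$ and $\xi(i)=\pm1/2$. Also $R_{ij}=\mathbf 1\{i=j\}+\alpha H/n$, so

$$\bar s=\hat\sigma=\tfrac12,\qquad \tfrac12\le V\le1.$$

Here the sampling errors of different states cancel, and $V$ does not grow with the horizon. The biases of different states all have the same sign, so they do not cancel.

### 5.3. The resulting tradeoff.

**Proposition 5.1.** *Let $H\ge8$, $f=1$, $Q_0=0$, and $T\ge H^8$.*

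(a) *If $c=0$ and Condition 3.1(a) holds, then for an absolute constant $c_1>0$, every averaged estimate satisfies*

$$E\|\hat J-J^*\|\ge c_1\frac H{\sqrt K}\cdot\frac{H^{3/2}}{\sqrt T}\quad\text{in §5.1},\qquad E\|\hat J-J^*\|\ge c_1\frac{H^2}{\sqrt K}\cdot\frac V{\sqrt T}\quad\text{in §5.2}.$$

(b) *For every MDP and schedule satisfying the assumptions of Proposition 4.1, the estimate defined there satisfies both*

$$E\|\hat J-J^*\|\le C\Lambda^2\Big(1+\frac H{\sqrt K}\Big)\frac{H^{3/2}}{\sqrt T}$$

*and*

$$E\|\hat J-J^*\|\le C\Lambda^2\Big[\Big(1+\frac{H^2}{\sqrt K}\Big)\frac V{\sqrt T}+\frac{H^4}T\Big].$$

(c) *If in addition $c\ge C_0\Lambda^2H^2/\sqrt{KT}$, the terms $H/\sqrt K$ and $H^2/\sqrt K$ in part (b) can be omitted.*

**Proof.** For part (a), insert the values of $\delta$, $\bar s$, and $V$ from the examples in Proposition 3.1. Then use $K(K+T)\le2KT$ and $KT\ge H^4$.

Parts (b) and (c) follow from Proposition 4.1. We use $\hat\sigma\le V$, $\hat\sigma\le\sqrt{2H}$, and $V\le\sqrt2H^{3/2}$ from Lemma 2.2, together with $H^4/T\le H^{3/2}/\sqrt T$. □

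This proves the last two rows of the table in §1. The first row follows from part (b) and the bound $\delta(1-4/H)^K$ in Proposition 3.1.

The loss can also be expressed in samples. In the example of §5.2, take $K$ of order $H\Lambda$ and a target error $\epsilon\le H^{-4}$. Up to logarithmic factors, the target (1.1) requires $H^3/\epsilon^2$ samples per state under Condition 3.1(a). With the toll, $1/\epsilon^2$ samples suffice.

## 6. Conclusions.

The stopping formulation of policy evaluation puts the solution at a point where stopping and continuing along an optimal control are tied. Under sampling, this tie produces a downward bias. For the schedules studied here, keeping the bias below the instance-optimal error can require about $H^4$ rounds of minimization, and interpolation with weights up to one half does not change this. A small toll breaks the tie without moving the solution, after which about $H$ rounds suffice.

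The lower bound concerns this family of algorithms, and is not information-theoretic. It does not cover initial overestimates, nonuniform sampling, or minimization times that depend on the state or on the observed iterates. All of these are allowed by the convergence theory of [4], and their best tradeoffs remain open.

## References

[1] Azar, M. G., R. Munos, H. J. Kappen. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learn.* **91** 325–349.

[2] Baillon, J.-B., R. E. Bruck. 1996. The rate of asymptotic regularity is $O(1/\sqrt n)$. *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*. Dekker, New York, 51–81.

[3] Bertsekas, D. P., H. Yu. 2010. Distributed asynchronous policy iteration in dynamic programming. *Proc. Allerton Conf. Communication, Control, and Computing*, 1368–1375.

[4] Bertsekas, D. P., H. Yu. 2012. Q-learning and enhanced policy iteration in discounted dynamic programming. *Math. Oper. Res.* **37** 66–94.

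[5] Kearns, M., S. Singh. 1999. Finite-sample convergence rates for Q-learning and indirect algorithms. *Adv. Neural Inform. Processing Systems* **11**.

[6] Khamaru, K., A. Pananjady, F. Ruan, M. J. Wainwright, M. I. Jordan. 2021. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM J. Math. Data Sci.* **3** 1013–1040.

[7] Lee, D., N. He. 2020. Periodic Q-learning. *Proc. Conf. Learning for Dynamics and Control*.

[8] Li, G., C. Cai, Y. Chen, Y. Wei, Y. Chi. 2024. Is Q-learning minimax optimal? A tight sample complexity analysis. *Oper. Res.* **72** 222–236.

[9] Li, X., W. Yang, J. Liang, Z. Zhang, M. I. Jordan. 2023. A statistical analysis of Polyak–Ruppert averaged Q-learning. *Proc. Internat. Conf. Artificial Intelligence and Statistics*.

[10] Polyak, B. T., A. B. Juditsky. 1992. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

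[11] Salgia, S., Y. Chi. 2024. The sample-communication complexity trade-off in federated Q-learning. *Adv. Neural Inform. Processing Systems* **37**.

[12] Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Math.* **58** 197–208.

[13] Thrun, S., A. Schwartz. 1993. Issues in using function approximation for reinforcement learning. *Proc. Connectionist Models Summer School*.

[14] Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learn.* **16** 185–202.

[15] Wainwright, M. J. 2019. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.

[16] Watkins, C. J. C. H. 1989. Learning from delayed rewards. Ph.D. thesis, Cambridge University.

[17] Weissmann, S., T. Aach, B. Wille, S. Kassing, L. Döring. 2026. The role of target update frequencies in Q-learning. arXiv:2602.03911.

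[18] Williams, R. J., L. C. Baird. 1993. Analysis of some incremental variants of policy iteration: First steps toward understanding actor-critic learning systems. Report NU-CCS-93-11, Northeastern University.

[19] Zhang, Y., Q. Xie. 2026. Steady-state convergence of stochastic approximation. arXiv:2609.14922.

[20] Zhang, Y., D. Huo, Y. Chen, Q. Xie. 2024. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *Proc. ACM SIGMETRICS*.
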